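# Tight Bounds on Hamming Loss for Boolean Rule Sets via Set Intersection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boolean rule sets are often trained by minimizing Hamming loss in place of 0-1 loss. Lawless, Dash, Günlük and Wei constructed particular sets of candidate rules for which this substitution multiplies the number of errors by an unbounded factor. We prove a lower bound for every candidate set that contains the short conjunctions, and we determine the best factor attainable with a given number of candidates. Take any $M$ Boolean functions of $d$ features that include the conjunctions of $D$ features, and let $L=D+\log_2\big(M/\binom dD\big)$. The worst-case factor is at least $(d/(2400L))^D$. For $L\le d$, a suitable candidate set makes it at most $(22d/L)^D$. When all conjunctions are available under a complexity bound $C$, the factor is $\Theta(C)$, and making it constant requires enlarging the bound to $2^{\Omega(C)}$. We also show that the Hamming minimizer can have error rate close to $1/2$ while the optimal rate is polynomially small. The proofs rest on new inequalities for rectangles in the set intersection problem.

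## 1 Introduction

A rule set predicts the positive label when at least one of its rules is satisfied. Such models can be read and checked by a person, which makes them attractive when decisions must be explained. Finding the most accurate rule set is a difficult integer program, so several training methods minimize *Hamming loss*, which charges a negative example once for every rule it satisfies. This cost is additive over rules and is therefore well suited to column generation.

Lawless et al. (2023) showed that the substitution has no constant approximation guarantee. Their example uses one specially restricted collection of candidate rules, all of which accept the same two negative points. It leaves open whether the fault lies with the loss or with the collection. Adding negated features, longer rules or engineered rules lets a learner describe the same region with less overlap, and with no overlap the two losses coincide. We determine how much such additions can help.

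### 1.1 Contributions

We call the worst-case ratio between the 0-1 loss of a Hamming minimizer and the optimal 0-1 loss the *price* of Hamming loss. Our results are as follows.

- We prove a lower bound on the price of **every** candidate set containing the conjunctions of $D$ features, whatever other Boolean functions it contains. A construction matches the bound up to an absolute constant in the base of the $D$-th power (Theorem 1). For fixed $D$, polynomially many candidates leave a price of $\Omega((d/\log d)^D)$, and a constant price needs $2^{\Omega(d)}$ candidates.
- We determine, up to an absolute constant, the price of the master integer program of Dash et al. (2018) and Lawless et al. (2023). The result also covers the case where the Hamming minimizer has a larger complexity bound than its competitor (Theorem 2).
- We show that for fixed $D$ the failure can be made additive: the error rate is nearly $1/2$, while the optimum is $O((\log(2M)/d)^D)$ (Theorem 3).
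- We prove two overlap inequalities for set intersection, from which the lower bounds follow (Propositions 1 and 2).

All bounds are unconditional. The lower bounds apply to every minimizer, and to every loss that is convex in the number of satisfied rules and agrees with 0-1 loss when that number is at most one.

### 1.2 Related Work

Our results connect three lines of work.

**Rule sets:** Hamming loss is used by Su et al. (2016) and Dash et al. (2018), and Yang et al. (2021) optimize a generalization of it. The closest result to ours is the theorem "Hamming loss vs. 0-1 loss" of Lawless et al. (2023). It asserts that bad candidate sets exist. It gives no lower bound for other candidate sets, and it does not treat the complexity-constrained program over all conjunctions.

**Surrogate losses:** Counting satisfied rules overestimates the error by at most the number of rules. This familiar observation also underlies the guarantee for Winnow (Littlestone, 1991), and our upper bounds use it. Ben-David et al. (2012) bound the approximation ratio of convex surrogates for margin halfspaces. Daniely et al. (2014) extend such lower bounds to arbitrary feature maps. We share their aim of quantifying over all representations, and their device of adding a little noise to separable data. Our hypothesis class and analysis are different. Our bounds concern a surrogate and do not apply to all algorithms: Awasthi et al. (2010), for example, achieve ratio $O(d^{1/3+\alpha})$ for disjunctions by other means.

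**Communication complexity:** Our distributions follow those used for disjointness by Razborov (1992) and Bar-Yossef et al. (2004). The use of square roots of probabilities follows the latter paper. Refined bounds for disjointness appear in Braverman and Moitra (2013) and Göös and Watson (2016). The intuition that large rectangles behave like short conjunctions comes from Göös et al. (2016). Karchmer et al. (1994) study rectangle covers with bounded maximum overlap, whereas we need bounds on average overlap.

The closest technical precedent is Klauck (2010). He considers large rectangles whose pairs all share the same $D$ common elements. He shows that they have $\Omega(2^D/\sqrt D)$ times more mass on pairs with $2D$ common elements than on pairs with $D$. We borrow his idea of placing negative weight on pairs with many common elements. Proposition 1 assumes no shared set of common elements and gives the full trade-off between rectangle size and overlap.

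### 1.3 Outline of the Paper

Section 2 fixes the framework. Section 3 states the bounds on the price, and Section 4 states the inequalities behind them. Section 5 concludes. The proofs are in the appendices.

## 2 Classification Framework: Rule Sets over a Candidate Set

We identify a point of $\{0,1\}^d$ with the subset $x$ of $[d]=\{1,\dots,d\}$ on which it equals one. A *rule* is an arbitrary set of points, and it *covers* the points it contains. A *literal* is a feature or its negation. Given a candidate set $\mathcal K$ of rules, a rule set $K\subseteq\mathcal K$ predicts $1$ on the union of its rules and $-1$ elsewhere.

A data set is a finite list of labeled points, with repetitions allowed. Equivalently, up to scaling, it gives each point a nonnegative rational weight as a positive example and another as a negative example.

### 2.1 0-1 loss and Hamming loss

The 0-1 loss $\ell_{01}(K)$ is the total weight of the misclassified examples. The *error rate* is this loss divided by the total weight of the data. The Hamming loss is
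$$\ell_h(K)=(\text{positive weight not covered by }K)+\sum_{r\in K}(\text{negative weight covered by }r).$$

**Definition 1 (Price).** The price $\Psi(\mathcal K)$ is the least $\Psi\ge1$ such that, for every data set and every minimizer $K_h\subseteq\mathcal K$ of Hamming loss,
$$\ell_{01}(K_h)\le\Psi\min_{K\subseteq\mathcal K}\ell_{01}(K).$$

In this notation, Lawless et al. (2023) prove that $\sup_{\mathcal K}\Psi(\mathcal K)=\infty$.

Upper bounds come from rewriting rule sets. Suppose a feasible rule set $K'$ makes the same predictions as $K$ and covers no point more than $q\ge1$ times. Then
$$\ell_{01}(K_h)\le\ell_h(K_h)\le\ell_h(K')\le q\,\ell_{01}(K).\tag{1}$$

### 2.2 Profitable rules

**Definition 2 (Profitable rule).** A rule is *profitable* on a data set if it covers at least as much positive weight as negative weight.

Deleting an unprofitable rule strictly decreases Hamming loss. A Hamming minimizer therefore uses only profitable rules, with or without a complexity bound. This is the only property of minimizers that our lower bounds use.

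The same property holds for an optimum over any pool of rules produced by column generation, and for the support of an optimal solution of the linear relaxation. It also holds for every loss that is convex in the number $k$ of satisfied rules and equals 0-1 loss for $k\in\{0,1\}$. Indeed, by convexity, lowering $k$ by one saves at least one unit on a negative example and costs at most one unit on a positive example.

## 3 The Price of Hamming Loss

### 3.1 Arbitrary Candidate Sets

Call $\mathcal K$ *$D$-complete* if it contains the $\binom dD$ conjunctions of $D$ distinct unnegated features. For $D=1$ this asks only that each feature be available as a rule. Some such assumption is needed, since a candidate set of pairwise disjoint rules has price one.

**Theorem 1 (Price vs. number of candidates).** *Adding rules to a candidate set reduces the price by at most a power of the logarithm of their number, and this reduction is attainable. Formally, let $1\le D\le d$, let $M\ge\binom dD$, and put*
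$$L=D+\log_2\frac{M}{\binom dD}.$$

*(a) For every $D$-complete $\mathcal K$ with $|\mathcal K|\le M$, there is a data set on which every set $K\subseteq\mathcal K$ of profitable rules has $\ell_{01}(K)>0$ and*
$$\ell_{01}(K)\ge\Big(\frac{d}{2400L}\Big)^D\min_{K'\subseteq\mathcal K}\ell_{01}(K').$$
*In particular, $\Psi(\mathcal K)\ge(d/(2400L))^D$.*

*(b) If $L\le d$, there is a $D$-complete set $\mathcal K$ of at most $M$ conjunctions of literals with*
$$\Psi(\mathcal K)\le\Big(\frac{22d}{L}\Big)^D.$$

For $D=1$ and $L\le d$, the least possible price is thus $\Theta(d/\log(2M/d))$. Part (b) uses only conjunctions, so arbitrary Boolean rules improve on conjunctions by at most a constant in the base.

The pricing problem of Lawless et al. (2023) searches over all rules with a bounded number of conditions. For that candidate set we obtain the following.

**Corollary 1 (Rules of bounded length).** *If $\mathcal K$ consists of all conjunctions of at most $D$ literals, then*
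$$\Big(\frac d{7200D}\Big)^D\le\Psi(\mathcal K)\le\binom dD\le\Big(\frac{ed}D\Big)^D.$$

Both results are proved in Appendix C.

### 3.2 Master Integer Program

Now let every conjunction of literals be a candidate. The *complexity* of a conjunction is one plus its number of literals, and the complexity of a rule set is the sum over its rules. Without a bound on complexity the price is one, because each point can have its own rule. The master program imposes such a bound.

For integers $3\le C\le C'$, let $\Psi(C,C')$ be the least $\Psi\ge1$ with the following property. In every dimension and on every data set, each Hamming minimizer under the bound $C'$ has 0-1 loss at most $\Psi$ times the least 0-1 loss under the bound $C$.

**Theorem 2 (Price vs. complexity bound).** *The price of the master program is linear in the complexity bound, and relaxing the bound helps only logarithmically. Formally, with $\lambda=\log_2(2C'/C)$,*
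$$\frac{C}{48000\,\lambda}\le\Psi(C,C')\le1+\frac{2C}{\lambda}.$$

Thus $\Psi(C,C')=\Theta(1+C/\lambda)$, and in particular $\Psi(C,C)=\Theta(C)$. The proof is in Appendix D.

### 3.3 Error Rates

A large ratio could be harmless if both error rates were tiny. The next theorem shows that the error rate itself can be large.

**Theorem 3 (Error rate near one half).** *Hamming loss can do almost as badly as random guessing on nearly separable data, for any candidate set of moderate size. Formally, for each $D\ge1$ and $0<\gamma<1/2$ there is a constant $c=c(D,\gamma)$ with the following property. For every $d\ge D$ and every $D$-complete $\mathcal K$ of size $M$, there is a data set on which*

- *some rule set in $\mathcal K$ has error rate at most $c\,(\log(2M)/d)^D$, and*
- *every set of profitable rules in $\mathcal K$ has error rate at least $1/2-\gamma$.*

The constant $1/2$ cannot be increased. If $\mathcal K$ contains the always-true rule, then either that rule alone or the empty rule set has Hamming loss at most half the total weight. The proof is in Appendix F.

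## 4 Overlap Inequalities

Our hard data sets are indexed by a set $a\subseteq[d]$. The intended classifier in Theorem 1 accepts $x$ when $|a\cap x|\ge D$. A rule $r$, together with all the sets $a$ for which it is profitable, forms a product set of pairs $(a,x)$. We therefore study such sets.

A *rectangle* is a set $R=A\times B$, where $A$ and $B$ are families of subsets of $[d]$. It is *$D$-intersecting* if $|a\cap x|\ge D$ for all $(a,x)\in R$. We use three distributions on pairs.

- **The distribution $\pi_D$.** Choose a uniform $D$-subset $S$ of $[d]$ and a uniform subset $Y$ of $[d]\setminus S$. Then choose independent uniform subsets $a'\subseteq[d]\setminus(S\cup Y)$ and $x'\subseteq Y$. Output $(a'\cup S,\,x'\cup S)$. The intersection is exactly $S$.
- **The distribution $\sigma$.** Draw $(a,x)$ from $\pi_1$ and output the disjoint pair $(a\setminus x,\,x)$.
- **The distribution $\nu_t$.** Let $Z_0$ be a uniform subset of $[d]$, and let $Z_s$ evolve by toggling each element at the times of an independent Poisson process of rate one. Given the path, output independent uniform subsets $a\subseteq[d]\setminus Z_0$ and $x\subseteq Z_t$.

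**Proposition 1 (Overlap inequality).** *Let $R$ be a $D$-intersecting rectangle and let $W=\binom dD\pi_D(R)$. For $0<t\le1/4$,*
$$\nu_t(R)\ge(t/72)^D\,W^{1+4t}.$$

In Theorem 1 the positive examples come from $\pi_D$ and a small amount of negative noise comes from $\nu_t$. Proposition 1 implies that a rule which stays inside the intended classifier and covers many positives also covers enough noise to be unprofitable. The intended classifier pays for that noise only once.

For Theorem 3 we need a version that allows the rectangle to contain disjoint pairs.

**Proposition 2 (Robust overlap inequality).** *Let $0<\varepsilon,\delta\le1$, and set*
$$\theta=\ln(e/\delta),\qquad t=\frac{\varepsilon^4}{409\,\theta},\qquad\eta=\frac{36000\,\theta}{\varepsilon^6d}.$$
*Every rectangle $R$ satisfies*
$$\pi_1(R)\le(1+\varepsilon)^4\sigma(R)+\eta\,\nu_t(R)+\delta.$$

The proofs, in Appendices B and E, follow a common plan. We assign an event of the walk $Z_s$ to each possible intersection and show that these events are disjoint. We then bound the contribution of each event from below by an energy estimate.

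## 5 Conclusion

The gap between Hamming loss and 0-1 loss persists for every candidate set of subexponential size that contains the individual features. We have determined its order as a function of the number of candidates, the rule length and the complexity bound.

These are worst-case results with unoptimized constants and possibly very large data sets. They are consistent with the good empirical performance reported by Lawless et al. (2023). Our lower bounds do not cover methods that may keep unprofitable rules, such as selection from a solution pool by 0-1 loss, heavy reweighting of the positive class, or training under fairness constraints. They do show that keeping such rules is necessary for a better guarantee.

## Appendix A. Two Lemmas on the Boolean Cube

Fix a finite ground set $J$. Expectations, inner products and norms refer to a uniform subset $Y\subseteq J$. We write $Y+j$ and $Y-j$ for adding and removing an element, and we set $0\ln(1/0)=0$. The *energy* of a function $h$ is
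$$\mathcal E(h)=\mathbb E\sum_{j\in J\setminus Y}\big(h(Y+j)-h(Y)\big)^2.$$

For families $A,B$ of subsets of $J$, let $u_A(Y)$ be the probability that a uniform subset of $J\setminus Y$ lies in $A$. Let $v_B(Y)$ be the probability that a uniform subset of $Y$ lies in $B$. When $J=[d]$,
$$\nu_t(A\times B)=\mathbb E[u_A(Z_0)v_B(Z_t)].\tag{2}$$

The *bias* of $j$ in a nonempty family is $2p-1$, where $p$ is the fraction of members containing $j$. In the empty family it is zero. For $j\notin Y$, let $\alpha_j(Y)$ be the bias of $j$ in $\{a\in A:a\cap Y=\emptyset\}$. For $j\in Y$, let $\beta_j(Y)$ be its bias in $\{x\in B:x\subseteq Y\}$. Counting members gives
$$u_A(Y+j)=(1-\alpha_j(Y))\,u_A(Y),\qquad v_B(Y-j)=(1-\beta_j(Y))\,v_B(Y).\tag{3}$$

A bit of bias $\alpha$ has entropy at most $\ln2-\alpha^2/2$. Subadditivity of entropy, applied to a uniform member of each family, therefore gives
$$\sum_{j\notin Y}\alpha_j(Y)^2\le2\ln\frac1{u_A(Y)},\qquad\sum_{j\in Y}\beta_j(Y)^2\le2\ln\frac1{v_B(Y)}.\tag{4}$$
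This is the entropy proof of Chang's inequality (Impagliazzo et al., 2014).

**Lemma 1.** *The function $h=\sqrt{u_Av_B}$ satisfies $\mathcal E(h)\le2\,\mathbb E[h^2\ln(1/h^2)]$.*

**Proof.** Fix an edge $\{Y,Y+j\}$ of the cube, with $j\notin Y$. Put
$$w=u_A(Y)v_B(Y+j),\qquad y=\sqrt{1-\alpha_j(Y)},\qquad z=\sqrt{1-\beta_j(Y+j)}.$$
By (3), $h(Y)^2=wz^2$ and $h(Y+j)^2=wy^2$. For $y,z\ge0$,
$$z^2(1-y^2)^2+y^2(1-z^2)^2-(y-z)^2=2yz(1-yz)^2+y^2z^2(y-z)^2\ge0.$$
Multiplying by $w$ yields
$$\big(h(Y+j)-h(Y)\big)^2\le h(Y)^2\alpha_j(Y)^2+h(Y+j)^2\beta_j(Y+j)^2.$$
Sum over all edges and divide by $2^{|J|}$ to get
$$\mathcal E(h)\le\mathbb E\Big[h(Y)^2\Big(\sum_{j\notin Y}\alpha_j(Y)^2+\sum_{j\in Y}\beta_j(Y)^2\Big)\Big].$$
The lemma follows from (4). ∎

For a set $\Gamma$ of undirected edges of the cube, define
$$\mathcal B_\Gamma(h)=2\,\mathbb E\sum_{j\notin Y:\ \{Y,Y+j\}\in\Gamma}h(Y)h(Y+j).$$

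**Lemma 2.** *Let $f,g,h\ge0$ satisfy $h^2\le fg$, with $h$ not identically zero. Let $Y_s$ be the walk on subsets of $J$ that starts uniformly and toggles each element at rate one. Let $G$ be the event that, during $[0,t]$, the walk stays in $\{h>0\}$ and crosses no edge of $\Gamma$. Then*
$$\mathbb E[f(Y_0)g(Y_t)\mathbf 1_G]\ge\|h\|^2\exp\Big(-t\,\frac{\mathcal E(h)+\mathcal B_\Gamma(h)}{\|h\|^2}\Big).$$

**Proof.** Take the subgraph of the cube induced on $\{h>0\}$ and delete the edges of $\Gamma$. Let $T$ be its adjacency matrix, and put $Q=|J|I-T$. Conditioning on the number of jumps shows that, for vertices $Y,Y'$ of this graph,
$$\Pr[G,\ Y_t=Y'\mid Y_0=Y]=e^{-tQ}(Y,Y').$$
This matrix is symmetric and has nonnegative entries. Since
$$f(Y)g(Y')+f(Y')g(Y)\ge2h(Y)h(Y'),$$
the expectation in the lemma is at least $\langle h,e^{-tQ}h\rangle$. Expanding $h$ in an orthonormal eigenbasis of $Q$ and applying Jensen's inequality gives
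$$\langle h,e^{-tQ}h\rangle\ge\|h\|^2\exp\big(-t\langle h,Qh\rangle/\|h\|^2\big).$$
Finally, $\langle h,Qh\rangle=\mathcal E(h)+\mathcal B_\Gamma(h)$. ∎

We will add up such bounds using another instance of Jensen's inequality. For $w_i>0$ with sum $W$,
$$\sum_iw_i\,e^{-te_i/w_i}\ge W\exp\Big(-\frac tW\sum_ie_i\Big).\tag{5}$$
Indices whose function $h$ is identically zero are omitted when (5) is applied.

## Appendix B. Proof of Proposition 1

Let $R=A\times B$, and assume $W>0$. For a $D$-set $S$, consider the following families on the ground set $[d]\setminus S$:
$$A_S=\{a':a'\cup S\in A\},\qquad B_S=\{x':x'\cup S\in B\}.$$
Put $f_S=u_{A_S}$, $g_S=v_{B_S}$ and $h_S=\sqrt{f_Sg_S}$. By the definition of $\pi_D$, we have $W=\sum_S\|h_S\|^2$.

**Step 1: disjoint events.** Let $E_S$ be the event that

- each element of $S$ is absent from $Z_0$ and is toggled exactly once during $[0,t]$, and
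- the walk $Y_s=Z_s\setminus S$ satisfies $h_S(Y_s)>0$ for all $s\in[0,t]$.

Define $\operatorname{lev}(Z)=\min_{a\in A}|a\cap Z|$. We claim that, on $E_S$,
$$\operatorname{lev}(Z_s)=|Z_s\cap S|\qquad\text{for all }s\in[0,t].$$
Since $f_S(Y_s)>0$, some member of $A$ avoids $Y_s$. Hence $\operatorname{lev}(Z_s)\le|Z_s\cap S|$. Since $g_S(Y_s)>0$, some member of $B$ lies inside $Y_s\cup S$. Every $a\in A$ therefore has at least $D$ elements in $Y_s\cup S$, and so
$$|a\cap Z_s|\ge D-|S\setminus Z_s|=|Z_s\cap S|.$$
This proves the claim.

Almost surely no two toggles are simultaneous. On $E_S$, the set $S$ then consists exactly of the elements whose toggles change $\operatorname{lev}(Z_s)$. Thus the path determines $S$, and the events $E_S$ are disjoint up to null sets.

**Step 2: the contribution of each event.** The first condition in $E_S$ has probability $(te^{-t}/2)^D$ and is independent of the walk $Y_s$. On $E_S$,
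$$u_A(Z_0)\ge2^{-D}f_S(Y_0),\qquad v_B(Z_t)\ge2^{-D}g_S(Y_t).$$
Combining (2), Step 1, Lemma 2 with $\Gamma=\emptyset$, and (5) gives
$$\nu_t(R)\ge\Big(\frac{te^{-t}}8\Big)^DW\exp\Big(-\frac tW\sum_S\mathcal E(h_S)\Big).\tag{6}$$

**Step 3: the total energy.** Let $V=\sum_S\mathbb E\,h_S$. Apply Lemma 1, and then Jensen's inequality with weights proportional to $h_S(Y)^2$:
$$\sum_S\mathcal E(h_S)\le4\sum_S\mathbb E[h_S^2\ln(1/h_S)]\le4W\ln(V/W).\tag{7}$$

We next show that $V\le7^D$. For a uniform subset $Z$ of $[d]$,
$$V=2^D\,\mathbb E\sum_{S:\,S\cap Z=\emptyset}h_S(Z).$$
Fix $Z$ for which the inner sum is nonzero. Let $P$ be the intersection of all members of $A$ that avoid $Z$, and let $k=|P|$.

If $h_S(Z)>0$, some member of $B$ lies inside $Z\cup S$. Every member of $A$ that avoids $Z$ meets it in at least $D$ elements, and so contains $S$. Hence $S\subseteq P$. Also $f_S(Z)\le2^{-(k-D)}$, because every set counted by $f_S(Z)$ contains $P\setminus S$. It follows that
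$$\sum_{S:\,S\cap Z=\emptyset}h_S(Z)\le\binom kD2^{-(k-D)/2}\le(1-2^{-1/2})^{-D}.$$
The last step uses $\binom kDp^{k-D}(1-p)^D\le1$ with $p=2^{-1/2}$. Since $2/(1-2^{-1/2})<7$, we obtain $V\le7^D$.

Substituting (7) into (6) now gives
$$\nu_t(R)\ge\Big(\frac{t}{8e^t\,7^{4t}}\Big)^DW^{1+4t}.$$
For $t\le1/4$ the denominator is at most $56e^{1/4}<72$. ∎

## Appendix C. Proof of Theorem 1 and Corollary 1

Write $N=\binom dD$ and $\Lambda=(d/(2400L))^D$. We first construct the negative weights.

**Lemma 3.** *There is a nonnegative rational weight function $\omega$ on pairs $(a,x)$, of total mass at most $3/(4\Lambda)$, with the following property. Every $D$-intersecting rectangle $R$ with $\pi_D(R)\ge\omega(R)$ satisfies $\pi_D(R)\le1/(4M)$.*

**Proof.** Let $t=D/(4L)\le1/4$ and $\tau=(1152L/d)^D$. Choose rational weights $\omega(a,x)>\tau\nu_t(a,x)$ of total mass at most $3\tau/2$. This is at most $3/(4\Lambda)$.

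Suppose $R$ is $D$-intersecting and $\pi_D(R)>1/(4M)$. Then
$$W=N\pi_D(R)>2^{-(L-D+2)}\ge2^{-2L},$$
so $W^{4t}\ge4^{-D}$. Proposition 1 and the bound $N\ge(d/D)^D$ give
$$\nu_t(R)\ge\Big(\frac D{288L}\Big)^D4^{-D}N\pi_D(R)\ge\frac{\pi_D(R)}\tau.$$
Hence $\omega(R)>\pi_D(R)$. ∎

**Proof of Theorem 1(a).** For each $a\subseteq[d]$, define a data set $\mathcal D_a$. The point $x$ has positive weight $\pi_D(a,x)$ and negative weight
$$\omega(a,x)+2\cdot\mathbf 1\{|a\cap x|<D\}.$$
The total positive weight is at most one. A profitable rule therefore covers only points with $|a\cap x|\ge D$.

For $r\in\mathcal K$, let $A_r$ be the family of sets $a$ such that $r$ is profitable on $\mathcal D_a$. The rectangle $R_r=A_r\times r$ is $D$-intersecting. Summing the profitability condition over $a\in A_r$ gives $\pi_D(R_r)\ge\omega(R_r)$. By Lemma 3, $\pi_D(R_r)\le1/(4M)$.

Let $F_a$ be the positive weight in $\mathcal D_a$ that no profitable candidate covers. A union bound over $\mathcal K$ gives
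$$\sum_aF_a\ge1-\sum_{r\in\mathcal K}\pi_D(R_r)\ge\frac34.$$

Let $K_a\subseteq\mathcal K$ consist of all conjunctions of $D$ features from $a$, and let $O_a$ be its 0-1 loss on $\mathcal D_a$. This rule set accepts exactly the points with $|a\cap x|\ge D$. It thus covers all the positive weight and none of the extra weights of size two, so
$$\sum_aO_a\le\sum_{a,x}\omega(a,x)\le\frac3{4\Lambda}.$$
Comparing the two sums, some $a$ has $F_a>0$ and $F_a\ge\Lambda O_a$. On $\mathcal D_a$, every set of profitable rules has 0-1 loss at least $F_a$. ∎

**Proof of Theorem 1(b).** If $L<3D$, take only the $N$ required conjunctions. By (1), the price is at most $N\le(ed/D)^D\le(3ed/L)^D$.

If $L\ge3D$, let $b=\lfloor L/D\rfloor-2$. Then $b\ge1$ and $L/(4D)\le b\le d/D$. Partition the features into $m=\lceil d/b\rceil$ blocks of size at most $b$, so that $D\le m\le\min(d,2d/b)$. For each choice of $D$ blocks, call a conjunction that fixes every feature in those blocks a *cell* of that choice. Let $\mathcal K$ consist of the $N$ required conjunctions and all cells. Then
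$$|\mathcal K|\le N+\binom mD2^{bD}\le N2^{bD+1}\le N2^{L-D}=M.$$

Given $K\subseteq\mathcal K$, assign each of its rules to one choice of $D$ blocks containing all the features of that rule. For each choice, replace the assigned rules by the cells of that choice contained in their union. The predictions do not change. Cells of the same choice are disjoint, so no point is now covered more than $\binom mD$ times. By (1),
$$\Psi(\mathcal K)\le\binom mD\le\Big(\frac{2ed}{bD}\Big)^D\le\Big(\frac{8ed}L\Big)^D\le\Big(\frac{22d}L\Big)^D.\qquad∎$$

**Proof of Corollary 1.** There are at most $3^DN\le4^DN$ conjunctions of at most $D$ literals. Theorem 1(a) with $M=4^DN$, so that $L=3D$, gives the lower bound. The rewriting in the proof of part (b), with blocks of size one, gives the upper bound. ∎

## Appendix D. Proof of Theorem 2

**Lower bound.** Let $s=\lfloor C/3\rfloor\ge C/5$. Apply Lemma 3 with ground set $[s]$, $D=1$ and $M=C'$. Then
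$$L=1+\log_2(C'/s)\le\lambda+\log_25\le4\lambda.$$
Use $2s$ features, so that a point is a pair $(a,x)$ of subsets of $[s]$. Give this point positive weight $\pi_1(a,x)$ and negative weight $\omega(a,x)+2\cdot\mathbf 1\{a\cap x=\emptyset\}$.

Every conjunction of literals is a rectangle $R$. If it is profitable, then it is 1-intersecting and $\pi_1(R)\ge\omega(R)$. It therefore covers positive weight at most $1/(4C')$. A Hamming minimizer has at most $C'$ rules, all profitable, so its 0-1 loss is at least $3/4$.

The $s$ rules "$j\in a$ and $j\in x$" have total complexity $3s\le C$. Together they accept exactly the intersecting pairs, so their 0-1 loss is at most $\frac34\cdot2400L/s$. Hence
$$\Psi(C,C')\ge\frac s{2400L}\ge\frac C{48000\lambda}.$$

**Upper bound.** Let $K$ have complexity at most $C$, and put $b=\lfloor\lambda\rfloor\ge1$. Scan its rules in any order and form groups. Start a new group whenever the next rule would raise the complexity of the current nonempty group above $b$. Two consecutive groups have total complexity at least $b+1>\lambda$, so there are at most $1+2C/\lambda$ groups.

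Leave groups with a single rule unchanged. Any other group has complexity $c\le b$ and mentions at most $c-1$ features. Replace it by its satisfying assignments to those features. These are at most $2^{b-1}$ disjoint conjunctions, each of complexity at most $c$.

The new rule set makes the same predictions and has complexity at most $2^{b-1}C\le C'$. It covers each point at most once per group, so (1) completes the proof. ∎

## Appendix E. Proof of Proposition 2

Let $R=A\times B$ and $P=\pi_1(R)$. We may assume that $P>\delta$ and $P>(1+\varepsilon)^4\sigma(R)$, since otherwise the claim is immediate. We show that $P\le\eta\nu_t(R)$.

For $i\in[d]$, work on the ground set $[d]-i$ and define
$$f_i=u_{\{a':\,a'+i\in A\}},\qquad f_i^0=u_{\{a':\,a'\in A\}},\qquad g_i=v_{\{x':\,x'+i\in B\}}.$$
Put
$$p_i=\sqrt{f_ig_i},\qquad q_i=\sqrt{f_i^0g_i},\qquad h_i=\max\{p_i-(1+\varepsilon)q_i,\,0\}.$$
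Write $\operatorname{avg}$ for the average over $i\in[d]$. Then $\operatorname{avg}\|p_i\|^2=P$ and $\operatorname{avg}\|q_i\|^2=\sigma(R)$. Let $H=\operatorname{avg}\|h_i\|^2$. Since $p_i\le h_i+(1+\varepsilon)q_i$, the triangle inequality gives $\sqrt H\ge\sqrt P-\sqrt P/(1+\varepsilon)$. Therefore
$$H\ge\varepsilon^2P/4.\tag{8}$$

**Step 1: disjoint events.** Define the biases $\alpha_j$ from $A$ on the full ground set $[d]$. Call an edge $\{Z,Z+j\}$, with $j\notin Z$, *steep* if $\alpha_j(Z)\ge\varepsilon/3$. Let $\Gamma_i$ be the set of steep edges between subsets of $[d]-i$.

If $h_i(Y)>0$, then $f_i(Y)>(1+\varepsilon)f_i^0(Y)$, and hence
$$\alpha_i(Y)=\frac{f_i(Y)-f_i^0(Y)}{f_i(Y)+f_i^0(Y)}>\frac\varepsilon{2+\varepsilon}\ge\frac\varepsilon3.$$
In that case the edge $\{Y,Y+i\}$ is steep.

Let $E_i$ be the event that

- $i$ is absent from $Z_0$ and is toggled exactly once during $[0,t]$, and
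- during $[0,t]$, the walk $Y_s=Z_s-i$ stays in $\{h_i>0\}$ and crosses no edge of $\Gamma_i$.

On $E_i$ we have $Z_s=Y_s$ until $i$ is toggled, and that toggle crosses a steep edge. The first steep edge crossed by $Z_s$ thus has direction $i$. So the events $E_i$ are disjoint up to null sets.

**Step 2: the contribution of each event.** The first condition in $E_i$ has probability $te^{-t}/2$ and is independent of $Y_s$. On $E_i$ we have $u_A(Z_0)\ge f_i(Y_0)/2$ and $v_B(Z_t)\ge g_i(Y_t)/2$. Since $h_i^2\le f_ig_i$, we can combine (2), Lemma 2 and (5) to obtain
$$\nu_t(R)\ge\frac{te^{-t}}8\,dH\exp\Big(-\frac tH\operatorname{avg}\big[\mathcal E(h_i)+\mathcal B_{\Gamma_i}(h_i)\big]\Big).\tag{9}$$

**Step 3: the total energy.** The function $\varphi(z)=z\ln(e/z)$ is concave and increasing on $[0,1]$. Since $\sigma(R)\le P$ and $P>\delta$,
$$\operatorname{avg}\mathbb E\,\varphi(p_i^2)\le\varphi(P)\le P\theta,\qquad\operatorname{avg}\mathbb E\,\varphi(q_i^2)\le\varphi(P)\le P\theta.\tag{10}$$
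Taking a positive part does not increase energy, and $(1+\varepsilon)^2\le4$. Hence $\mathcal E(h_i)\le2\mathcal E(p_i)+8\mathcal E(q_i)$. Lemma 1 and (10) give
$$\operatorname{avg}\mathcal E(h_i)\le20P\theta.$$

For $Y\subseteq[d]-i$ we have $u_A(Y)\ge f_i(Y)/2\ge p_i(Y)^2/2$. By (4), at most $18\varepsilon^{-2}\ln(2/p_i(Y)^2)$ steep edges have lower endpoint $Y$. On each such edge of $\Gamma_i$, apply the inequality $2yz\le4y^2+(z-y)^2/2$ with $y=h_i(Y)$ and $z=h_i(Y+j)$. Since $h_i\le p_i$, this yields
$$\mathcal B_{\Gamma_i}(h_i)\le72\varepsilon^{-2}\,\mathbb E\,\varphi(p_i^2)+\tfrac12\mathcal E(h_i).$$
Using (10) and then (8),
$$\operatorname{avg}\big[\mathcal E(h_i)+\mathcal B_{\Gamma_i}(h_i)\big]\le102\,\varepsilon^{-2}P\theta\le408\,\varepsilon^{-4}\theta H.$$

Our choice of $t$ gives $t+408\varepsilon^{-4}\theta t\le1$. It follows from (8) and (9) that
$$\nu_t(R)\ge\frac{tdH}{8e}\ge\frac{\varepsilon^6d}{32\cdot409\,e\,\theta}\,P\ge\frac P\eta.\qquad∎$$

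## Appendix F. Proof of Theorem 3

Set
$$\varepsilon=\frac\gamma{14D},\qquad\delta=\frac{\varepsilon^2}{4DM},\qquad m=\Big\lfloor\frac dD\Big\rfloor\ge\frac d{2D}.$$
Take $\pi_1,\sigma,\nu_t$ and $\eta$ from Proposition 2 on a ground set of size $m$. Then $\eta\le c'\log(2M)/d$, where $c'$ depends only on $D$ and $\gamma$. It suffices to prove the theorem with $(2/\gamma)(\eta/\varepsilon)^D$ as the bound on the optimal error rate.

If $\eta>\varepsilon$, this bound exceeds one, and a single point carrying both labels with equal weight suffices. Assume from now on that $\eta\le\varepsilon$.

**Step 1: a product inequality.** Let $\rho=(1+\varepsilon)^4\sigma+\eta\nu_t$, and let $\kappa$ be its total mass. Then $1\le\kappa\le(1+\varepsilon)^5$, and
$$(1+\varepsilon)^2\kappa^D\le e^{7D\varepsilon}=e^{\gamma/2}\le1+\gamma\le2.\tag{11}$$

Use $D$ disjoint blocks of $m$ features. The remaining features will be zero in all examples, and we restrict every rule to such points. Let $\Pi=\pi_1^{\otimes D}$, with one factor for each block.

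Fixing the pair $(a,x)$ outside one block turns a rectangle into a rectangle on that block. We may therefore use Proposition 2 to replace the factors $\pi_1$ by $\rho$ one at a time. For every rectangle $R$ this gives
$$\Pi(R)\le\rho^{\otimes D}(R)+\delta\sum_{j=0}^{D-1}\kappa^j\le\rho^{\otimes D}(R)+2D\delta.\tag{12}$$

**Step 2: the data sets.** Choose rational weights $\omega$ satisfying, pointwise,
$$(1+\varepsilon)\rho^{\otimes D}\le\omega\le(1+\varepsilon)^2\rho^{\otimes D}.$$
Let $\mathcal D_a$ give the point $x$ positive weight $\Pi(a,x)$ and negative weight $\omega(a,x)$. Denote its total weight by $T_a$. By (11), $\sum_aT_a\le2+\gamma$.

Define the rectangles $R_r=A_r\times r$ and the uncovered weights $F_a$ as in Appendix C. Profitability and (12) imply
$$\Pi(R_r)\ge\omega(R_r)\ge(1+\varepsilon)\big(\Pi(R_r)-2D\delta\big).$$
Hence $\Pi(R_r)\le4D\delta/\varepsilon=\varepsilon/M$, and so $\sum_aF_a\ge1-\varepsilon$.

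Let $K_a\subseteq\mathcal K$ consist of the conjunctions that take one feature of $a$ from each block, and let $O_a$ be its 0-1 loss on $\mathcal D_a$. This rule set accepts $x$ exactly when $a\cap x$ meets every block, so it covers all the positive weight. Because $\sigma$ is supported on disjoint pairs,
$$\sum_aO_a\le(1+\varepsilon)^2\eta^D\le2\eta^D.$$

**Step 3: averaging.** The bounds on the three sums give
$$\sum_a\Big[F_a-\Big(\frac12-\gamma\Big)T_a-\frac{\gamma\,O_a}{2\eta^D}\Big]\ge1-\varepsilon-\Big(\frac12-\gamma\Big)(2+\gamma)-\gamma=\frac\gamma2+\gamma^2-\varepsilon>0.$$
Fix $a$ whose summand is positive. Then $T_a\ge F_a>0$, and
$$\frac{F_a}{T_a}>\frac12-\gamma,\qquad\frac{O_a}{T_a}<\frac{2\eta^D}\gamma\le\frac2\gamma\Big(\frac\eta\varepsilon\Big)^D.$$
Every set of profitable rules has 0-1 loss at least $F_a$ on $\mathcal D_a$, so this data set has both required properties. ∎

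## References

P. Awasthi, A. Blum, and O. Sheffet. Improved guarantees for agnostic learning of disjunctions. In *COLT*, 2010.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 68, 2004.

S. Ben-David, D. Loker, N. Srebro, and K. Sridharan. Minimizing the misclassification error rate using a surrogate convex loss. In *ICML*, 2012.

M. Braverman and A. Moitra. An information complexity approach to extended formulations. In *STOC*, 2013.

A. Daniely, N. Linial, and S. Shalev-Shwartz. The complexity of learning halfspaces using generalized linear methods. In *COLT*, 2014. arXiv:1211.0616.

S. Dash, O. Günlük, and D. Wei. Boolean decision rules via column generation. In *NeurIPS*, 2018. arXiv:1805.09901.

M. Göös, S. Lovett, R. Meka, T. Watson, and D. Zuckerman. Rectangles are nonnegative juntas. *SIAM Journal on Computing*, 45, 2016.

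M. Göös and T. Watson. Communication complexity of set-disjointness for all probabilities. *Theory of Computing*, 12(9), 2016.

R. Impagliazzo, C. Moore, and A. Russell. An entropic proof of Chang's inequality. *SIAM Journal on Discrete Mathematics*, 28, 2014.

M. Karchmer, I. Newman, M. Saks, and A. Wigderson. Non-deterministic communication complexity with few witnesses. *Journal of Computer and System Sciences*, 49, 1994.

H. Klauck. A strong direct product theorem for disjointness. In *STOC*, 2010. arXiv:0908.2940.

C. Lawless, S. Dash, O. Günlük, and D. Wei. Interpretable and fair Boolean rule sets via column generation. *Journal of Machine Learning Research*, 24, 2023. arXiv:2111.08466.

N. Littlestone. Redundant noisy attributes, attribute errors, and linear-threshold learning using Winnow. In *COLT*, 1991.

A. A. Razborov. On the distributional complexity of disjointness. *Theoretical Computer Science*, 106, 1992.

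G. Su, D. Wei, K. R. Varshney, and D. M. Malioutov. Learning sparse two-level Boolean rules. In *IEEE MLSP*, 2016.

F. Yang, K. He, L. Yang, H. Du, J. Yang, B. Yang, and L. Sun. Learning interpretable decision rule sets: A submodular optimization approach. In *NeurIPS*, 2021. arXiv:2206.03718.
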